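# Near-Optimal Query Bounds for Estimating the Cost of Facility Location with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polylogarithmic factors, how many distances must be read to estimate the optimal cost of metric facility location with outliers within a constant factor. There are $n$ points, each of which is both a client and a candidate facility. Opening costs lie in $[1,\Delta]$, and the metric is accessed through distance queries. The results are:

- **Facility Location with Penalties:** a $(7+\varepsilon)$-approximation of the optimal cost takes $\tilde\Theta(\min\{n^2,\ n\Delta\})$ queries.
- **Robust Facility Location with $\ell\le n/2$ outliers:** a $(7+\varepsilon)$-approximation of the optimal cost takes $\tilde\Theta(\min\{n^2,\ n\Delta\sqrt{\ell+1}+\ell^2\})$ queries.
- **Additional outliers:** if opening costs are uniform and $g$ extra outliers are tolerated, with $\ell+g$ at most a small constant fraction of $n$, an $O(1)$-approximation takes $\tilde\Theta\big(n+\frac{n\ell}{g+\sqrt{\ell+1}}+\frac{\ell^2}{g+1}\big)$ queries.

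The lower bounds hold for every constant approximation factor. Thus the two standard ways of modeling outliers are polynomially separated in query complexity.

## 1 Introduction

In *Metric Facility Location* (FacLoc), one opens a set of facilities and connects clients to them, paying for the opened facilities and for the connection distances. Throughout this paper, clients and candidate facilities form the same $n$-point metric space $(V,d)$. Opening a facility at $i$ costs $f_i$, and we scale the instance so that $1\le f_i\le\Delta$. The polynomial-time approximability of FacLoc is now understood: the threshold is $1.463\ldots$ (see [8] and the references there).

A few remote clients can dominate the objective. Charikar et al. [4] introduced two formulations that limit their influence. In both, a solution consists of open facilities $F'$ and served clients $C'$.

- **Robust FacLoc.** Given an integer $0\le\ell<n$, minimize $\sum_{i\in F'}f_i+\sum_{j\in C'}d(j,F')$ subject to $|C'|\ge n-\ell$. We denote the optimum by $\mathrm{OPT}_\ell$.
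- **FacLoc with Penalties.** Given penalties $p_j\ge0$, minimize $\sum_{i\in F'}f_i+\sum_{j\in C'}d(j,F')+\sum_{j\notin C'}p_j$.

Inamdar, Pai and Pemmaraju [9] adapted the Mettu–Plaxton algorithm [12] to both problems and implemented it in three distributed models. Their input is either an *explicit* distance matrix or an *implicit* metric given by a weighted graph. In each setting they obtain the same round bound for the two problems. Their algorithms use the whole input, which in the explicit setting has $\Theta(n^2)$ entries. When distances are expensive to compute or measure, a prior question arises:

> *How much of the metric must be read in the presence of outliers, and does the answer depend on how outliers are modeled?*

We study this question in the following model.

**Distance query model.** The algorithm knows $V$, the opening costs, and either $\ell$ or the penalties. It may adaptively query $d(u,v)$. An *$\alpha$-estimator* outputs a number $X$ such that $\mathrm{OPT}\le X\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$. Its query complexity is the maximum, over inputs, of its expected number of queries. Other computation is not charged.

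We ask for the cost because constructing an approximate solution takes quadratically many queries even without outliers [14, 2]. Bădoiu, Czumaj, Indyk and Sohler [2] showed that, with uniform opening costs and no outliers, the cost can be estimated within a constant factor in $O(n\log^2n)$ time. They also proved a quadratic lower bound for general instances.

For $k$-means with $z$ outliers, Grunau and Rozhoň [7] showed that finding centers for an $O(1)$-approximation with $O(z)$ outliers takes $\tilde\Theta(nk^2/z)$ queries when $k\log k\ll z\ll n$. Using an example of Indyk [10], they also observed that $\Omega(z^2)$ queries can be necessary when exactly $z$ outliers are allowed. We know of no earlier subquadratic estimator for either outlier version of FacLoc.

### 1.1 Main Results

The notation $\tilde O$ and $\tilde\Theta$ hides polylogarithmic factors in $n$. The parameters $\varepsilon>0$ and $\alpha\ge1$ are constants.

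- **Penalties** (Theorems 7 and 13). There is a $(7+\varepsilon)$-estimator with $\tilde O(\min\{n^2,n\Delta\})$ queries. Every $\alpha$-estimator needs $\Omega(\min\{n^2,n\Delta\})$ queries. This dependence on $\Delta$ appears to be new even without outliers.

- **Robust FacLoc** (Theorems 9 and 13). There is a $(7+\varepsilon)$-estimator with
$$\tilde O\big(\min\{n^2,\ n\Delta\sqrt{\ell+1}+\ell^2\}\big)$$
queries. For $\ell\le n-5\alpha$, no $\alpha$-estimator improves on this by more than polylogarithmic factors.

- **Additional outliers** (Theorems 10 and 13). Let $\Delta=1$, and require only $\mathrm{OPT}_{\ell+g}\le X\le\alpha\,\mathrm{OPT}_\ell$. For $\alpha\ge112$ and $\ell+g\le n/(1000\alpha)$, the query complexity is
$$\tilde\Theta\Big(n+\frac{n\ell}{g+\sqrt{\ell+1}}+\frac{\ell^2}{g+1}\Big).$$

For example, with uniform costs, arbitrary penalties can be handled with $\tilde O(n)$ queries, whereas $n^{2/3}$ outliers require $\tilde\Theta(n^{4/3})$. Tolerating one percent more outliers restores the bound $\tilde O(n)$. We have not optimized the approximation constants.

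To see where $\sqrt\ell$ comes from, let $\Delta=1$ and let the optimum be about $K$. With $\tilde O(nK+\ell^2)$ queries, we can build a sparse graph whose shortest path metric has roughly the same optimum. This step uses successive sampling [13], which was adapted to outliers in [5]; see also [7].

Our main algorithmic contribution is a second procedure, which uses $\tilde O(n+n\ell/K)$ queries and so improves as $K$ grows. It estimates a trimmed sum of Mettu–Plaxton-style prices. Evaluating the price of every sampled client would be too expensive, because an outlier can consume $n$ queries while contributing nothing to the sum. We instead express the relevant counts as telescoping sums and sample the costly terms at lower rates, as in multilevel Monte Carlo [6].

The two procedures balance at $K=\sqrt\ell$. Our main lower bound shows that instances with this optimum are indeed hard.

## 2 Prices for Facility Location with Outliers

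In Sections 2 and 3 we treat both problems together. For Robust FacLoc, set $p_j=\infty$ for all $j$. For FacLoc with Penalties, set $\ell=0$. We write $\mathrm{OPT}$ for the optimum of the problem at hand, and $x^+=\max\{x,0\}$.

If $\sum_jp_j\le1$, then $\mathrm{OPT}=\sum_jp_j$ and no queries are needed. We exclude this case, so $1\le\mathrm{OPT}\le n\Delta$.

For $j\in V$ and $x\ge1$, define
$$\varphi_j(t)=\sum_{u\in V}\min\{p_u,\ (t-d(u,j))^+\},\qquad r_j(x)=\min\{t\ge0:\varphi_j(t)\ge x\},$$
with $r_j(x)=\infty$ if there is no such $t$. Since $\varphi_j(t+d(i,j))\ge\varphi_i(t)$, we have
$$r_j(x)\le r_i(x)+d(i,j).\tag{1}$$

For infinite penalties, $r_i:=r_i(f_i)$ is the radius of Mettu and Plaxton [12]. For finite penalties, our truncation differs from the one in [9] and is chosen so that (1) holds. Define the *price* of $j$ by
$$\sigma_j=\min\Big\{2p_j,\ \min_{i\in V}\big(3d(i,j)+2r_j(f_i)\big)\Big\}.$$
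The price depends on the metric only through row $j$ of the distance matrix, so $n$ queries determine it. Moreover, $\sigma_j\le2\Delta$, because either $p_j<f_j$ or $r_j(f_j)\le f_j$.

Let $S_\ell$ be the sum of the $n-\ell$ smallest prices. We compare it with the optimum by charging arguments in the style of [12, 1, 2, 9]. Put
$$w_{ij}=\min\{p_j,\ (r_i-d(i,j))^+\}.$$
Then $\sum_jw_{ij}\le f_i$, with equality when $r_i$ is finite.

**Lemma 1.** $S_\ell\le7\,\mathrm{OPT}$.

*Proof.* If an optimal solution connects $j$ to $i$, then (1) gives
$$\sigma_j\le\min\{2p_j,\ 5d(i,j)+2r_i\}\le7d(i,j)+2w_{ij}.$$
A client that pays its penalty has $\sigma_j\le2p_j$. These two cases cover at least $n-\ell$ clients. Sum over them and use $\sum_jw_{ij}\le f_i$. ∎

**Lemma 2.** For FacLoc with Penalties, $\mathrm{OPT}\le S_0$. For Robust FacLoc, $\mathrm{OPT}_\ell\le S_\ell+\Delta$.

*Proof.* Process the facilities of finite radius in nondecreasing order of radius. Add $i$ to $F'$ unless $F'$ already has a member within distance $2r_i$. Then:

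- distinct $a,b\in F'$ satisfy $d(a,b)>2\max\{r_a,r_b\}$;
- every $i$ of finite radius has some $b\in F'$ with $r_b\le r_i$ and $d(i,b)\le2r_i$.

The sets $C_a=\{j:d(a,j)<r_a\}$, for $a\in F'$, are nonempty and disjoint, and $\sum_{j\in C_a}w_{aj}=f_a$. Give each client the charge
$$\chi_j=\begin{cases}w_{aj}+\min\{p_j,d(a,j)\}&\text{if }j\in C_a,\\ \min\{p_j,d(j,F')\}&\text{if $j$ is in no }C_a.\end{cases}$$

We claim that $\chi_j\le\sigma_j$. Clearly $\chi_j\le2p_j$. Fix $i$ such that $\rho:=3d(i,j)+2r_j(f_i)$ is finite. By (1), $d(i,j)+2r_i\le\rho$. Hence some $b\in F'$ has $r_b\le\rho$ and $d(j,b)\le\rho$.

- **Case 1:** $j$ is in no $C_a$. Then $\chi_j\le d(j,b)\le\rho$.
- **Case 2:** $j\in C_b$. Then $\chi_j\le r_b\le\rho$.
- **Case 3:** $j\in C_a$ with $a\ne b$. Then $2r_a<d(a,b)<r_a+\rho$, so $\chi_j\le r_a<\rho$.

This proves the claim. With penalties, the charges pay for opening $F'$ and for the connection cost or penalty of every client. This gives the first statement.

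For Robust FacLoc, every member of $C_a$ has charge exactly $r_a$. Sort the clients by charge. Among equal charges, put members of the sets $C_a$ first and keep each such set consecutive. Serve the first $n-\ell$ clients, and open every $a$ such that $C_a$ contains a served client.

Connect the served members of $C_a$ to $a$. Any other served client $j$, with nearest facility $b\in F'$, has $\chi_j=d(j,b)\ge r_b$. It therefore comes after $C_b$, so $b$ is open and $j$ can connect to it. At most one set $C_a$ is partly served, so the charges of the served clients pay for all connections and all but at most one facility. Their sum is at most $S_\ell$. ∎

## 3 Estimating the Sum of Prices

In this section we assume that $\Delta\le n$ and that we are given a bound $K\ge\mathrm{OPT}$. Define
$$N(t)=|\{j:\sigma_j\ge t\}|,\qquad h(t)=(N(t)-\ell)^+.$$
Exactly $h(t)$ of the $n-\ell$ smallest prices are at least $t$. With Lemma 1, this gives
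$$S_\ell=\int_0^\infty h(t)\,dt,\qquad h(t)\le\frac{7K}{t}.\tag{2}$$
Since $h$ is integer-valued and prices are at most $2\Delta$, we have $h(t)=0$ for $t>T:=\min\{2\Delta,7K\}$.

Below, "whp" means with probability at least $1-n^{-C}$ for any desired constant $C$, and $c$ is a sufficiently large constant depending on $C$. Every procedure makes $\tilde O(n^2)$ queries even when it fails, so failure events do not affect our bounds on expected queries.

### 3.1 Screening by Neighborhood Size

Fix $t\in(0,T]$. Let $V_t=\{u:2p_u\ge t\}$, which is known without queries. For $j\in V_t$, let
$$b_j=|\{u\in V_t:d(u,j)\le t/8\}|.$$

**Claim 3.**

(a) If $\sigma_j\ge t$, then $j\in V_t$ and $b_j<4\Delta/t$.

(b) For every $s\ge0$, at most $\ell+K(s+16/t)$ points of $V_t$ have $b_j\le s$.

*Proof.* For (a), $\sigma_j\le2p_j$ gives $j\in V_t$. Each point counted by $b_j$ contributes at least $t/4$ to $\varphi_j(3t/8)$. If $b_j\ge4\Delta/t$, then $r_j(f_j)\le3t/8$, so $\sigma_j\le3t/4$, a contradiction.

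For (b), fix an optimal solution. It discards at most $\ell$ clients for free. At most $16K/t$ clients pay more than $t/16$, and these include all penalized members of $V_t$. Group the remaining members of $V_t$ by their facility. There are at most $K$ groups, each of diameter at most $t/8$. A group containing a point with $b_j\le s$ has at most $s$ members. ∎

As in [2], a few random queries suffice to recognize a large neighborhood. Let $s_i=2^{i+1}\Delta/t$ for $i\ge1$, and let $m$ be the least index with $s_m\ge n$. Since $s_1\ge2$, we have $m=O(\log n)$.

For $1\le i<m$, *test $i$* on $j$ queries the distances from $j$ to $\lceil c(n/s_i)\ln n\rceil$ independent uniform points of $V$. The test passes if the fraction of these points counted by $b_j$ is at most $1.5s_i/n$. Each test is run only when needed, and its result is stored. For the analysis, we imagine all results drawn in advance.

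By Chernoff bounds, whp every test with $b_j\le s_i$ passes and every test with $b_j>2s_i$ fails. Condition on any results with this property. Define nested sets
$$A_m=V_t,\qquad A_i=\{j\in A_{i+1}:j\text{ passes test }i\}\quad(1\le i<m),\qquad A_0=\{j\in A_1:\sigma_j\ge t\}.$$
By Claim 3(a), $|A_0|=N(t)$. Put $e_0=7K/t$ and $e_i=6Ks_i$ for $i\ge1$. All these numbers are at least $1$, and
$$|A_i|\le\ell+e_i\qquad(0\le i\le m).\tag{3}$$
For $i=0$ this is (2), and for $i=m$ it follows from $s_m\ge n$. For the other indices, apply Claim 3(b) with $s=2s_i$ and use $16/t\le4s_i$.

To decide whether $j\in A_i$, run its tests in decreasing order of index, stopping at the first failure or after test $\max\{i,1\}$. If $i=0$ and $j\in A_1$, also query its row. Let $Q_i$ be the total number of queries this would take for *all* points.

Test $a$ is applied to the members of $A_{a+1}$. By (3), it costs $\tilde O(n(K+\ell/s_a))$ queries in total. Summing over $a\ge i$ gives
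$$Q_i=\tilde O\Big(\frac{n(\ell+e_i)}{s_i}\Big)\quad(i\ge1),\qquad Q_0\le Q_1+n|A_1|=\tilde O\big(n(\ell+e_1)\big).\tag{4}$$

### 3.2 Counting Expensive Clients

We use the following sampling primitive. Let $A\subseteq V$, $B\ge1$ and $\delta>0$. Sample each point independently with probability
$$q=\min\{1,\ c(B+\delta)\delta^{-2}\ln n\},$$
and let $\hat a$ be $1/q$ times the number of sampled members of $A$. Then, whp,
$$\big|\min\{\hat a,B\}-\min\{|A|,B\}\big|\le\delta.$$
If $|A|\le B$, this follows from Bernstein's inequality. Otherwise, apply that inequality to a subset of $A$ of size $\lceil B\rceil\le2B$ to get $\hat a\ge B-\delta$. We call $\min\{\hat a,B\}$ the *estimate of $A$ with cap $B$*.

The next claim explains why capped estimates suffice.

**Claim 4.** For every $0\le\beta\le m$,
$$h(t)=\Big(|A_\beta|-\ell-\sum_{i=1}^{\beta}\min\{|A_i\setminus A_{i-1}|,\ e_i\}\Big)^+.$$

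*Proof.* If no cap is exceeded, the sum telescopes. Otherwise, let $i\le\beta$ be the largest index with $|A_i\setminus A_{i-1}|>e_i$. By (3), $|A_0|\le|A_{i-1}|<\ell$, so $h(t)=0$. The expression in parentheses is at most $|A_i|-\ell-e_i\le0$, so the right side is also $0$. ∎

> **Algorithm 1: Count$(t,K,E,\eta)$**
>
> 1. Set $\delta=\eta E/(m+1)$. Let $\beta$ be the number of indices $i\in\{1,\dots,m\}$ with $e_i\le\ell$.
> 2. Let $x_0$ be the estimate of $A_\beta$ with cap $\ell+e_\beta$.
> 3. For $i=1,\dots,\beta$, let $x_i$ be the estimate of $A_i\setminus A_{i-1}$ with cap $e_i$.
> 4. Return $(x_0-\ell-\sum_{i=1}^\beta x_i)^+$.

**Lemma 5.** Let $0<t\le T$, $E\ge K/t$ and $0<\eta\le1$. Whp, Algorithm 1 returns $h(t)$ within additive error $\eta E$. It makes $\tilde O\big(\eta^{-2}n\Delta(1+\ell/E)\big)$ queries in expectation.

*Proof.* By (3), the cap in Step 2 is not exceeded. Each of the at most $m+1$ estimates has error at most $\delta$, so accuracy follows from Claim 4.

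The samples are independent of the tests. An estimate with cap $B$ that needs membership in $A_i$ therefore has expected cost at most
$$qQ_i=\tilde O(\eta^{-2})\cdot\frac{(B+E)Q_i}{E^2}.$$
It suffices to show that $(B+E)Q_i=\tilde O\big(n\Delta E(\ell+E)\big)$ for each estimate. We use (4) together with
$$K\le tE\le2\Delta E,\qquad e_1=24K\Delta/t\le24\Delta E.$$
Since $e_m>\ell$, we also have $\beta<m$ and $e_{\beta+1}>\ell$.

- **Step 2, $\beta=0$.** Here $B\le\ell+7E$. Since $\ell<e_1$, we get $Q_0=\tilde O(ne_1)=\tilde O(n\Delta E)$.
- **Step 2, $\beta\ge1$.** Here $B\le2\ell$. Since $\ell<2e_\beta$, we get $Q_\beta=\tilde O(nK)=\tilde O(n\Delta E)$.
- **Step 3, $i=1$.** Here $B+E\le25\Delta E$. Since $e_1\le\ell$, we get $Q_0=\tilde O(n\ell)$.
- **Step 3, $i\ge2$.** Since $e_{i-1}\le\ell$, we get $Q_{i-1}=\tilde O(n\ell/s_i)$. Also, $(B+E)/s_i\le6K+E\le13\Delta E$.

The required bound holds in all four cases. ∎

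### 3.3 Summing over Thresholds

The parameter $g$ in the next lemma is needed only in Section 6. For FacLoc with Penalties, take $g=0$.

**Lemma 6.** Let $K\ge\mathrm{OPT}$, let $0<\varepsilon<1$, and let $g\ge0$ be an integer with $\ell+g<n$. With
$$\tilde O\Big(n\Delta\Big(1+\frac{\ell}{g+K/\Delta}\Big)\Big)$$
expected queries, we can compute $Y$ such that $S_{\ell+g}-\varepsilon K\le Y\le S_\ell+\varepsilon K$ whp. Each query either is part of a full row or has a freshly drawn uniform point as its second endpoint.

*Proof.* Let $\eta=\varepsilon/9$ and $t_a=T(1+\eta)^{-a}$. Let $L$ be the least positive integer with $t_{L-1}\le\eta K/n$. Since $T\le7K$, we have $L=O(\log n)$.

For $0\le a<L$, let $\hat h_a$ be the result of Count$(t_a,\ K,\ K/t_a+g,\ \eta/L)$. Set
$$y_a=(\hat h_a-g/2)^+,\qquad Y=\sum_{a<L}(t_a-t_{a+1})y_a.$$
Since $t_a\le2\Delta$, the query bound follows from Lemma 5. All queries come from tests or rows, so they have the stated form.

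Write $h_g=(h-g)^+$, so that $S_{\ell+g}=\int_0^Th_g$. The error in $\hat h_a$ is at most $\eta K/(Lt_a)+g/2$. Hence
$$h_g(t_a)-\frac{\eta K}{Lt_a}\le y_a\le h(t_a)+\frac{\eta K}{Lt_a}.$$
As $h$ is nonincreasing, $Y\le S_\ell+\eta K$. Similarly, $Y\ge R-\eta K$, where
$$R=\sum_{a<L}(t_a-t_{a+1})h_g(t_a)\le S_\ell\le7K.$$

The integral of $h_g$ over $[0,t_{L-1}]$ is at most $\eta K$. For $1\le a<L$, its integral over $[t_a,t_{a-1}]$ is at most $(1+\eta)(t_a-t_{a+1})h_g(t_a)$. Thus $S_{\ell+g}\le\eta K+(1+\eta)R\le R+8\eta K$, and so $Y\ge S_{\ell+g}-9\eta K$. ∎

## 4 Facility Location with Penalties

Lemma 6 needs an upper bound on the optimum. We start with the trivial bound and halve it for as long as the estimate certifies that this is safe.

**Theorem 7.** For every constant $\varepsilon>0$, FacLoc with Penalties has a $(7+\varepsilon)$-estimator that succeeds whp and makes $\tilde O(\min\{n^2,n\Delta\})$ expected queries.

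*Proof.* If $\Delta>n$, query the whole matrix and return $S_0$. Otherwise, assume $\varepsilon<1/4$ and start with $K=n\Delta$. While $K\ge1$, compute $Y$ by Lemma 6 and set $X=Y+\varepsilon K$. Return $X$ if $X>K/2$, and otherwise halve $K$.

As long as $K\ge\mathrm{OPT}$, Lemmas 1, 2 and 6 give
$$\mathrm{OPT}\le X\le7\,\mathrm{OPT}+2\varepsilon K.$$
Thus halving preserves $K\ge\mathrm{OPT}\ge1$, and a value is returned within $O(\log n)$ iterations. At that point $K<2X$, so $X\le7\,\mathrm{OPT}/(1-4\varepsilon)$. Each iteration costs $\tilde O(n\Delta)$ queries. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Robust Facility Location: Exact Number of Outliers

For Robust FacLoc, Lemma 6 becomes more expensive as $K$ decreases. Once $K$ is small, we switch to constructing an implicit metric.

### 5.1 Building a Sparse Metric Graph

Let $m_0=9(\ell+1)$. Ties in the following algorithm are broken by a fixed order.

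> **Algorithm 2: Hubs$(K,\ell)$**
>
> 1. Let $Z$ consist of one arbitrary point, and query its row. If $m_0>n$, return $Z$ and $W=V$.
> 2. For each integer $M\le n$ of the form $\lceil(10/9)^am_0\rceil$ with $a=0,1,\dots$, repeat the following $\lceil c(K+\ln n)\rceil$ times. Choose a uniform point among the $M$ points currently farthest from $Z$, add it to $Z$, and query its row.
> 3. Return $Z$ and the set $W$ of the $m_0$ points farthest from $Z$.

Let $d'$ be the shortest path metric of the graph with edges $Z\times V$ and $W\times W$, weighted by $d$. Then $d'\ge d$, and for $u\ne v$,
$$d'(u,v)=\begin{cases}d(u,v)&\text{if }u,v\in W,\\ \min_{z\in Z}\big(d(u,z)+d(z,v)\big)&\text{otherwise.}\end{cases}\tag{5}$$
The second case holds because every path between distinct points with an endpoint outside $W$ meets $Z$. Thus evaluating $d'$ requires a new query only when both endpoints lie in $W$. Write $\mathrm{OPT}'_\ell$ for the optimum under $d'$.

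**Lemma 8.** Let $K\ge\mathrm{OPT}_\ell$. Algorithm 2 makes $\tilde O(nK)$ queries and returns a set $W$ with $|W|\le9(\ell+1)$. Whp, $\mathrm{OPT}_\ell\le\mathrm{OPT}'_\ell\le7\,\mathrm{OPT}_\ell$.

*Proof.* Only the last inequality needs proof, and we may assume $m_0\le n$. Fix an optimal solution serving exactly $n-\ell$ clients, with connection costs $\gamma_1\ge\dots\ge\gamma_{n-\ell}$. Let $D_1\ge\dots\ge D_n$ be the distances of the points to the final set $Z$.

Consider one value of $M$, and put $y=\lceil7M/9\rceil$. Since $\ell+1\le M/9$, we have $\ell+y\le8M/9$. In particular, $\gamma_y$ is defined. Call a point *good* if it is served at cost at most $\gamma_y$. At most $8M/9$ points are not good, so each choice is good with conditional probability at least $1/9$.

Suppose the $M$-th largest current distance to $Z$ exceeds $2\gamma_y$. A good point chosen at this moment cannot share its optimal facility with a good point already in $Z$. There are at most $K$ optimal facilities, so at most $K$ such choices can occur. By a Chernoff bound, whp more than $K$ of the choices for this $M$ are good. Distances to $Z$ never increase, so
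$$D_M\le2\gamma_{\lceil7M/9\rceil}.$$

For each integer $x\in[m_0,n]$, some value $M$ used by the algorithm satisfies $9x/10\le M\le x$. Hence $D_x\le2\gamma_{\lceil0.7x\rceil}$. Put $\theta=D_{m_0}$. For $x<m_0$, monotonicity gives $\theta\le2\gamma_{\lceil0.7x\rceil}$. Consequently,
$$\sum_{j\in V}\min\{d(j,Z),\theta\}\le2\sum_{x=1}^n\gamma_{\lceil0.7x\rceil}\le2\int_0^n\gamma_{\lceil0.7s\rceil}\,ds\le3\sum_y\gamma_y.\tag{6}$$

Finally, for all $i$ and $j$,
$$d'(i,j)\le d(i,j)+2\min\{d(j,Z),\theta\}.$$
This is immediate if $i,j\in W$. If $j\notin W$, route through the member of $Z$ nearest to $j$, and use $d(j,Z)\le\theta$. If $j\in W$ and $i\notin W$, route through the member of $Z$ nearest to $i$, and use $d(i,Z)\le\theta\le d(j,Z)$.

By (6), passing from $d$ to $d'$ increases the cost of the optimal solution by at most $6\sum_y\gamma_y$. ∎

### 5.2 The Algorithm

> **Algorithm 3: RobustEstimate$(\ell,\varepsilon)$**
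>
> *Sampling Phase*
>
> 1. Set $K=n\Delta$ and $K_0=\Delta\sqrt{\ell+1}/\varepsilon$.
> 2. While $K\ge K_0$, compute $Y$ by Lemma 6 with $g=0$, and set $X=Y+\varepsilon K+\Delta$. Return $X$ if $X>K/2$, and otherwise halve $K$.
>
> *Metric Graph Phase*
>
> 3. Run Hubs$(K,\ell)$, query all pairs in $W$, and return $\mathrm{OPT}'_\ell$.

**Theorem 9.** For every constant $\varepsilon>0$ and every $0\le\ell<n$, Robust FacLoc has a $(7+\varepsilon)$-estimator that succeeds whp and makes $\tilde O(\min\{n^2,\ n\Delta\sqrt{\ell+1}+\ell^2\})$ expected queries.

*Proof.* If the minimum is $n^2$, query the whole matrix and solve the instance. Otherwise $\Delta\le n$, and we run Algorithm 3 with $\varepsilon<1/6$.

As long as $K\ge\mathrm{OPT}_\ell$, Lemmas 1, 2 and 6, together with $\Delta\le\varepsilon K$, give
$$\mathrm{OPT}_\ell\le X\le7\,\mathrm{OPT}_\ell+3\varepsilon K.$$
Halving therefore preserves $K\ge\mathrm{OPT}_\ell$. A value returned in Step 2 satisfies $X\le7\,\mathrm{OPT}_\ell/(1-6\varepsilon)$. A value returned in Step 3 is within a factor of $7$ by Lemma 8.

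Step 2 has $O(\log n)$ iterations. In each, $K/\Delta\ge\sqrt{\ell+1}$, so the iteration costs $\tilde O(n\Delta\sqrt{\ell+1})$ queries. Step 3 costs $\tilde O(nK_0)+O((\ell+1)^2)$ queries. Rescaling $\varepsilon$ completes the proof. ∎

The only superpolynomial computation is the exact solution of a fully known instance. Jain et al. [11, Section 8.6] give a polynomial-time $2$-approximation for metric Robust FacLoc. Using it instead yields a polynomial-time $14$-estimator with the same query bound.

## 6 Robust Facility Location: Additional Outliers

For an integer $g\ge0$ with $\ell+g<n$, an *$(\alpha,g)$-estimator* outputs $X$ such that $\mathrm{OPT}_{\ell+g}\le X\le\alpha\,\mathrm{OPT}_\ell$ with probability at least $2/3$.

**Theorem 10.** For $\Delta=1$, there is a $(112,g)$-estimator that succeeds whp and whose expected number of queries is
$$\tilde O\Big(n+\frac{n\ell}{g+\sqrt{\ell+1}}+\frac{\ell^2}{g+1}\Big).$$

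*Proof.* We first describe a procedure Halve$(\ell,g,K_0)$, for $K_0\ge1$, that spreads the extra outliers over the iterations. Put $J=\lfloor\log_2n\rfloor+1$, $g'=\lfloor g/J\rfloor$ and $\ell_a=\ell+ag'$.

For $a=0,1,\dots$, while $K=n/2^a$ is at least $K_0$, apply Lemma 6 with parameters $\ell_a$, $g'$ and $\varepsilon=1/8$. Set $X=Y+K/8+1$, and return $X$ if $X>K/2$. If $K\ge\mathrm{OPT}_{\ell_a}$, then Lemmas 1 and 2 give
$$\mathrm{OPT}_{\ell_{a+1}}\le X\le8\,\mathrm{OPT}_{\ell_a}+K/4.$$
Thus the condition $K\ge\mathrm{OPT}_{\ell_a}$ holds in every iteration.

There are at most $J$ iterations. Hence Halve either returns $X$ with $\mathrm{OPT}_{\ell+g}\le X\le16\,\mathrm{OPT}_\ell$, or certifies that $\mathrm{OPT}_{\ell+g}<K_0$. The second outcome is impossible when $K_0=1$. Since $g'+K\ge(g+K_0)/(2J)$ and $\ell_a\le\ell+g$, the expected number of queries is $\tilde O(n+n\ell/(g+K_0))$.

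**Case 1: $g\ge\sqrt{\ell+1}$.** Halve$(\ell,g,1)$ meets the stated bound.

**Case 2: $g<\sqrt{\ell+1}$.** Put $g_1=\lfloor g/2\rfloor$ and $\ell'=\ell+g_1\le2\ell$. Run Halve$(\ell,g_1,\sqrt{\ell+1})$, and stop if it returns a value. Otherwise, run Hubs$(\sqrt{\ell+1},\ell')$ to obtain $W$ and $d'$. These steps cost $\tilde O(n\sqrt{\ell+1})$ queries, which is within the bound in this case.

Now run Halve$(\ell',g_1,1)$ on the metric $d'$. Its output satisfies
$$\mathrm{OPT}_{\ell+g}\le\mathrm{OPT}'_{\ell'+g_1}\le X\le16\,\mathrm{OPT}'_{\ell'}\le112\,\mathrm{OPT}_\ell.$$
It makes $\tilde O(n+n\ell/(g+1))$ expected queries to $d'$. By (5), such a query needs a query to $d$ only if its second endpoint is in $W$. By the last statement of Lemma 6, this multiplies the expected count by at most $|W|/n=O((\ell+1)/n)$. The resulting cost is $\tilde O(n+\ell^2/(g+1))$. ∎

## 7 Lower Bounds

Fix $\alpha\ge1$, and let $n$ be sufficiently large in terms of $\alpha$. Our instances partition $V$ into *groups*. Distinct points in the same group are at distance $1/n$, and points in different groups are at distance $\Delta$. This defines a metric.

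### 7.1 Counting Isolated Clients

The first construction combines the difficulty of identifying a point's cluster, as in [13, 7], with the sampling lower bound for estimating a mean [3]. The proof must account for queries between two clients as well as queries to cluster centers.

**Lemma 11.** Let $\ell+g\le n/(1000\alpha)$ and $E=g+\sqrt{\ell+1}$. Every $(\alpha,g)$-estimator has query complexity
$$\Omega\Big(n\cdot\min\{n,\Delta E\}\cdot\frac{\ell+E}{E^2}\Big).$$

*Proof.* Let $Q$ be the query complexity. Put $\kappa=\min\{\lfloor\Delta E\rfloor,\lfloor n/2\rfloor\}$ and $n'=n-\kappa$.

There are $\kappa$ *centers*, with opening cost $1$ and labels $1,\dots,\kappa$. Each of the other $n'$ points has opening cost $\Delta$, a uniform label in $\{1,\dots,\kappa\}$, and a bit $x_j$ that equals $1$ with probability $\pi$. All labels and bits are independent. If $x_j=1$, then $j$ is *isolated* and forms its own group. Otherwise it joins the group of the center with its label. We compare
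$$\pi_0=\frac{(\ell-10E)^+}{n'}\qquad\text{and}\qquad\pi_1=\frac{\ell+100\alpha E}{n'}.$$
Since $E\le\ell+g+1$, the hypothesis gives $\pi_1\le1/2$.

*Step 1: the estimator distinguishes $\pi_0$ from $\pi_1$.* Let $I$ be the number of isolated points. Under $\pi_0$, the variance of $I$ is at most $E^2$, so Chebyshev's inequality gives $I\le\ell$ with probability at least $0.99$. In that event, opening the centers shows that $\mathrm{OPT}_\ell\le\kappa+1\le2\Delta E$.

Under $\pi_1$, the variance is at most $101\alpha E^2$, so $I\ge\ell+4\alpha E$ with probability at least $0.98$. In that event, a solution with $\ell+g$ outliers serves at least $3\alpha E$ isolated points. Each costs at least $\Delta$, either for its own facility or for its connection. Hence $\mathrm{OPT}_{\ell+g}\ge3\alpha\Delta E$.

The event $X\le2\alpha\Delta E$ therefore has probability at least $0.66$ under $\pi_0$ and at most $0.36$ under $\pi_1$.

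*Step 2: the estimator can be simulated while reading few bits.* Call a query between distinct points a *match* if their labels agree. A simulator that generates all the labels can answer every other query without reading any bit. For a match, it reads the bits of the non-center endpoints, unless it has already read them. Let $R$ be the number of bits read. We claim that
$$\mathbb E[R]\le8Q/\kappa.\tag{7}$$

Fix the bits and the estimator's random choices. The execution is then determined by the sequence recording which queries were matches. Call a non-center point *hidden* if it has so far appeared in no match and in fewer than $\kappa/2$ queries.

Suppose the next query involves a hidden point $u$. Condition on the sequence so far and on the labels of all other points. The label of $u$ is uniform among those not held by its previous query partners. At least $\kappa/2$ labels remain, so the query is a match with probability at most $2/\kappa$.

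Thus the expected number of matches involving a hidden point is at most $2Q/\kappa$, and each such match involves two points. The expected number of points appearing in at least $\kappa/2$ queries is at most $4Q/\kappa$. A point whose bit is read was either hidden at its first match or had already appeared in at least $\kappa/2$ queries. This proves (7).

*Step 3: many bits must be read.* The labels and the estimator's random choices are independent of the bits and have the same distribution under $\pi_0$ and $\pi_1$. By the chain rule, the Kullback–Leibler divergence between the simulator's two views is
$$\mathbb E_{\pi_0}[R]\cdot D\big(\mathrm{Ber}(\pi_0)\,\|\,\mathrm{Ber}(\pi_1)\big)\le\mathbb E_{\pi_0}[R]\cdot\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le\mathbb E_{\pi_0}[R]\cdot\frac{2(110\alpha E)^2}{n'(\ell+E)}.$$
By Step 1 and Pinsker's inequality, this divergence is at least $0.18$. Combining this with (7) gives $Q=\Omega(\kappa n(\ell+E)/E^2)$. ∎

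### 7.2 Finding Small Groups among Outliers

The second construction adapts the hidden-pair example of [10, 7].

**Lemma 12.** Let $\ell+5\alpha(g+1)\le n$. Every $(\alpha,g)$-estimator has query complexity $\Omega(\ell^2/(g+1))$, even if all opening costs equal $1$.

*Proof.* Assume $\ell\ge1$. Put $\kappa=g+1$ and $s=\lceil3\alpha\rceil+1\le5\alpha$. Fix a set $U$ of $\ell+s\kappa$ points, and let the points outside $U$, if any, form one group.

In the first instance, every point of $U$ forms its own group. Then $\mathrm{OPT}_{\ell+g}\ge s\kappa-g>3\alpha\kappa$.

In the second instance, $\kappa$ uniformly random disjoint $s$-subsets of $U$ form groups, and the remaining $\ell$ points of $U$ stay alone. Then $\mathrm{OPT}_\ell\le\kappa+2\le3\kappa$.

Run the estimator on both instances with the same random choices. Its outputs must differ with probability at least $1/3$. They can differ only if the first execution queries a pair lying inside one of the random groups. Each fixed pair does so with probability at most $\kappa s^2/\ell^2$. Hence the query complexity $Q$ satisfies $Q\kappa s^2/\ell^2\ge1/3$. ∎

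**Theorem 13.** For every constant $\alpha\ge1$ and all sufficiently large $n$:

1. Every $\alpha$-estimator for FacLoc with Penalties needs $\Omega(\min\{n^2,n\Delta\})$ queries.
2. If $\ell\le n-5\alpha$, every $\alpha$-estimator for Robust FacLoc needs $\Omega(\min\{n^2,\ n\Delta\sqrt{\ell+1}+\ell^2\})$ queries.
3. If $\Delta=1$ and $\ell+g\le n/(1000\alpha)$, every $(\alpha,g)$-estimator needs $\Omega\big(n+\frac{n\ell}{g+\sqrt{\ell+1}}+\frac{\ell^2}{g+1}\big)$ queries.

*Proof.* For part 1, set every penalty to $2n\Delta$. The optimum then equals $\mathrm{OPT}_0$, and Lemma 11 applies with $\ell=g=0$.

For part 2, take $g=0$. If $\ell\le n/(1000\alpha)$, combine Lemmas 11 and 12, noting that $(\ell+E)/E^2\ge1$. For larger $\ell$, Lemma 12 alone gives $\Omega(n^2)$.

For part 3, Lemma 11 gives $\Omega(n+n\ell/E)$, and Lemma 12 gives the remaining term. ∎

## 8 Conclusion and Open Questions

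We have given nearly matching query bounds for estimating the optimal cost of both outlier versions of FacLoc, when every point is a client and a candidate facility. Penalties increase the query complexity by at most polylogarithmic factors. An exact budget of $\ell\le n/2$ outliers multiplies it by about $\sqrt{\ell+1}$ and adds about $\ell^2$, until the bound reaches $n^2$.

Three questions remain open. First, what is the smallest approximation factor attainable within these query bounds? Second, what is the trade-off with additional outliers when opening costs are non-uniform? Third, our algorithms choose their queries adaptively. Can the same bounds be achieved with a constant number of batches of queries? That would be a step toward constant-round algorithms in the distributed models of [9] that compute only the distances they need.

## References

[1] A. Archer, R. Rajagopalan, D. B. Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. ESA 2003.

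[2] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.

[3] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 1995.

[4] M. Charikar, S. Khuller, D. M. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

[5] J. Chen, E. Sadeqi Azer, Q. Zhang. A practical algorithm for distributed clustering and outlier detection. NeurIPS 2018. arXiv:1805.09495.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[7] C. Grunau, V. Rozhoň. Adapting $k$-means algorithms for outliers. arXiv:2007.01118, 2020.

[8] M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[9] T. Inamdar, S. Pai, S. V. Pemmaraju. Large-scale distributed algorithms for facility location with outliers. OPODIS 2018. arXiv:1811.06494.

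[10] P. Indyk. Sublinear time algorithms for metric space problems. STOC 1999.

[11] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 2003.

[12] R. R. Mettu, C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

[13] R. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.

[14] M. Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. *SIAM Journal on Computing*, 2005.
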